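# The Curl Threshold: When Adaptive Reward Normalization Can Be Trained to Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with binary rewards usually divides each advantage by a normalization term. Beta Normalization Policy Optimization (BNPO) lets this term follow the current distribution of pass rates, with the aim of stabilizing training. However, an adaptive normalizer also changes the expected update, and it has been unclear which normalizers keep a convergence guarantee. We answer this question for all smooth positive rules. Each rule has a *curl* $\Delta$, computed from its weights alone. For accuracy $\varepsilon\ge C\Delta$, plain training finds an $\varepsilon$-stationary policy in $O(\varepsilon^{-2})$ steps, whatever the number $d$ of parameters. For $\varepsilon\le c\Delta$, every randomized algorithm needs $(c\sqrt\Delta/\varepsilon)^{d-8}$ queries, while exhaustive search needs $(C/\varepsilon)^d$. We then show that every nonconstant Beta normalizer fitted from a few batch averages has positive curl. This includes BNPO. Finally, we give an adaptive Beta normalizer with zero curl.

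## 1 Introduction

Reasoning models are commonly trained with binary rewards, using REINFORCE (Williams, 1992) or GRPO (Shao et al., 2024). These methods weight each question by a fixed function of its own pass rate. Their expected update is therefore the gradient of an objective (Davis and Recht, 2025), and the usual dimension-free guarantee for gradient ascent applies.

Xiao et al. (2025) argued that the normalizer should evolve with the policy. Their method, BNPO, fits a Beta distribution to the pass rates in a batch and chooses a normalizer that minimizes an approximation to the gradient variance. Their theorem concerns a single step. The purpose of adaptation, however, is a stable training run. This raises a basic question: which adaptive normalizers can be trained to a stationary point efficiently?

We show that one number decides it. The curl $\Delta$ of a rule measures how far its weights are from being proportional to a gradient. Plain training quickly reaches accuracy of order $\Delta$. Improving on this by more than a constant factor takes exponentially many queries in the worst case. The lower bound covers all algorithms, so it cannot be avoided by momentum, step-size schedules or slower updates of the normalizer.

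The rule is fixed and known, and it sees the policy only through $n$ pass rates, where $n$ may be as small as three. Existing hard instances for fixed-point problems need an arbitrary vector field in $d$ dimensions and cannot be used directly. Our main construction shows that a gradient field plus one known planar rotation is already almost as hard.

Our contributions are:

- We locate the threshold between dimension-free and exponential complexity at $\varepsilon\asymp\Delta$. Every fixed rule has complexity either $O(\varepsilon^{-2})$ or $\varepsilon^{-d+O(1)}$.
- We prove a rigidity theorem for normalizers computed from batch averages. It places BNPO in the exponential class, including with sampled rewards.
- We give an adaptive Beta normalizer in the dimension-free class.

## 2 Background

### 2.1 Reward Normalization

There are $n$ questions $q_i$, with pass rates $p_i(\theta)=\mathbb E_{o\sim\pi_\theta(\cdot|q_i)}R(q_i,o)$. A **rule** is a smooth map $W$ from pass-rate vectors to $(0,\infty)^n$. It assigns the advantage $W_i(p)(R-p_i)$ to question $i$. The expected update, summed over questions, is

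$$X(\theta)=\sum_{i=1}^nW_i(p(\theta))\,\nabla p_i(\theta).\tag{1}$$

REINFORCE has $W_i=1$, and GRPO has $W_i=(p_i(1-p_i))^{-1/2}$. BNPO has $W_i=1/f_N(p_i;\alpha,\beta)$, where $f_N$ is the Beta density and

$$\alpha=1+\frac a3,\qquad\beta=1+\frac b3,\qquad(a,b)=\Big(\frac{\mu(1-\mu)}{v}-1\Big)(\mu,\,1-\mu).\tag{2}$$

Here $\mu=\frac1n\sum_ip_i$ and $v=\frac1n\sum_i(p_i-\mu)^2$.

Sampled methods also have the form (1). Suppose that $p$ is replaced by the empirical rates $\hat p$ from $m\ge2$ outputs per question, and that groups with constant reward contribute zero. The score has conditional mean $\nabla p_i/p_i$ given success and $-\nabla p_i/(1-p_i)$ given failure. The expected update is therefore (1) with the polynomial weights

$$W_i^{(m)}(p)=\frac{\mathbb E[\hat p_i(1-\hat p_i)W_i(\hat p)]}{p_i(1-p_i)}=\frac{m-1}{m}\,\mathbb E\,W_i(\mathbf k/m),\tag{3}$$

where $k_i\sim1+\mathrm{Bin}(m-2,p_i)$ and $k_j\sim\mathrm{Bin}(m,p_j)$ for $j\ne i$, independently.

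### 2.2 Policy Optimization

Fix a closed axis-parallel cube $\mathcal P\subset(0,1)^n$, with $W$ defined on a neighborhood of it. Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$ and $\Pi$ the projection onto it. An **instance** is a smooth map $p:\mathbb B\to\mathcal P$ with $|\nabla p_i|\le1$ and $\|\nabla^2p_i\|_{\rm op}\le1$. Every instance is realized by a policy with two outputs per question.

**Plain training** is the iteration $\theta\leftarrow\Pi(\theta+\eta X(\theta))$. A point is **$\varepsilon$-stationary** if

$$|\Pi(\theta+X(\theta))-\theta|\le\varepsilon.$$

By Brouwer's theorem, every instance has an exactly stationary point.

An algorithm knows $W$ and learns about $p$ through queries. A query at $\theta$ returns $p(\theta)$ and all its derivatives there, which is enough to simulate rollouts of the two-output policy. The final answer counts as a query. Our upper bounds use only values and gradients.

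## 3 The Curl Threshold

In this section we define the curl and state the main theorem. We then apply it to REINFORCE, GRPO and BNPO, construct an adaptive rule with zero curl, and treat multiple rewards.

**The curl of a rule.** Define

$$\Omega_{ijk}=W_i(\partial_jW_k-\partial_kW_j)+W_j(\partial_kW_i-\partial_iW_k)+W_k(\partial_iW_j-\partial_jW_i),$$

$$\Delta=\max_{i,j,k}\ \max_{\mathcal P}|\Omega_{ijk}|.$$

The $\Omega_{ijk}$ are the coefficients of $\omega\wedge d\omega$ for the one-form $\omega=\sum_iW_i\,dp_i$. Thus $\Delta=0$ is the classical Frobenius integrability condition.

Call a rule **$\Lambda$-regular** if, on $\mathcal P$,

$$W_i\ge1/\Lambda,\qquad\|W_i\|_{C^4}\le\Lambda,\qquad\|\Omega_{ijk}\|_{C^2}\le\Lambda\Delta.$$

Every rule is $\Lambda$-regular for some $\Lambda$. For the sampled rules (3), the last inequality always holds with a constant depending only on $(m,n,\mathcal P)$, because all norms on polynomials of bounded degree are equivalent.

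**Theorem 1.** *There are constants $c,C,\eta>0$, depending only on $(n,\mathcal P,\Lambda)$, such that the following hold for every $\Lambda$-regular rule and every $\varepsilon\in(0,1]$.*

1. *If $\varepsilon\ge C\Delta$, plain training with step size $\eta$ visits an $\varepsilon$-stationary point within $C\varepsilon^{-2}$ steps, on every instance and from every starting point.*
2. *If $\varepsilon\le c\Delta$ and $d\ge9$, then for every randomized algorithm making at most*
$$\big(c\sqrt\Delta/\varepsilon\big)^{d-8}$$
*queries, there is an instance on which it finds an $\varepsilon$-stationary point with probability at most $1/100$.*
3. *A deterministic algorithm always finds such a point with $(C/\varepsilon)^d$ queries.*

The proof is in Appendices A.1 and A.2.

**The interpretation of $\Delta$.** For a fixed rule there are two possibilities. If $\Delta=0$, the complexity is $O(\varepsilon^{-2})$. If $\Delta>0$, it lies between $(c'/\varepsilon)^{d-8}$ and $(C/\varepsilon)^d$ for small $\varepsilon$, with $c'$ and $C$ independent of $d$. In particular, it is $2^{\Theta(d)}$ at a small constant accuracy.

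The transition is abrupt even when the curl is small. Throughout the range of part 2, the lower bound is at least $(c/\varepsilon)^{(d-8)/2}$.

Lagged or averaged normalizers do not avoid the bound. Suppose a method reaches a point that is $\varepsilon$-stationary for its own weights $\hat W$, and that $\|\hat W-W(p(\theta))\|_1\le\varepsilon$. That point is $2\varepsilon$-stationary for $W$. So an efficient method cannot guarantee both stationarity and an up-to-date normalizer.

**Log-linear policies.** The difficulty can be placed entirely in the verifier.

**Corollary 1.** *Under the assumptions of Theorem 1(2), there is a fixed, known log-linear policy over strings of $O(d^4/\varepsilon^2)$ binary tokens for which the same lower bound holds, after decreasing $c$. The only unknown is a deterministic binary reward function, and the queries are calls to it.*

The proof is in Appendix A.3.

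**REINFORCE and GRPO.** If $W_i$ depends only on $p_i$, then $\Delta=0$. By (3), this covers REINFORCE and GRPO at every group size. Multiplying all weights by a common factor $\kappa(p)>0$ multiplies $\Omega$ by $\kappa^2$, so it preserves zero curl.

**Beta normalization.** Consider rules that adapt through $k$ batch averages:

$$W_i(p)=w(p_i;s),\qquad s=\frac1n\sum_jS(p_j)\in\mathbb R^k.\tag{4}$$

Assume that $S$ is real-analytic on $(0,1)$ and that $S_1',\dots,S_k'$ are linearly independent. Assume also that $w>0$ is smooth, and that $w$ and its first derivatives in $s$ are analytic in the first argument on $(0,1)$.

**Theorem 2.** *Let $n\ge k+3$, and suppose that a rule (4) has $\Omega\equiv0$ on a connected open set $O$. Then every nonempty open subset of $O$ contains a nonempty open set on which the functions $w(\cdot\,;s(p))$ span a space of dimension at most $k+1$.*

*If $w=1/f_N(\cdot\,;\alpha(s),\beta(s))$ with $\alpha,\beta$ smooth, then $\alpha$ and $\beta$ are constant on $O$.*

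The particular formula (2) is therefore not the cause. Every nonconstant smooth fit from the first two moments has positive curl. The same holds for fits from the likelihood statistics $\log p$ and $\log(1-p)$.

**Corollary 2.** *Let $n\ge5$, and let $\mathcal P$ avoid the diagonal $p_1=\dots=p_n$, where (2) is undefined. BNPO has $\Delta>0$ in each of the following forms:*

- *(a) with exact pass rates;*
- *(b) with any $m\ge5$ outputs per question, when the first two batch moments of $\hat p$ are replaced by their expectations;*
- *(c) fully sampled, for all sufficiently large $m$, taking $\alpha=\beta=1$ on batches of variance zero.*

*In case (c), $\Delta$ stays bounded away from zero and $\Lambda$ stays bounded as $m\to\infty$.*

The proofs are in Appendices A.4 and A.5.

**Self-centered Beta normalization.** BNPO places the mode of its normalizer at the batch mean. We replace this mean by an implicitly defined one. Fix a concentration $\nu\ge0$. For $u\in(0,1)$, put $\alpha=1+\nu u$, $\beta=1+\nu(1-u)$ and

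$$w(x;u)=\frac{f_N(u;\alpha,\beta)}{f_N(x;\alpha,\beta)}=e^{\nu\,\mathrm{KL}(u\|x)},$$

where KL is the Bernoulli relative entropy.

**Theorem 3.** *The equation $\sum_i\int_u^{p_i}w(x;u)\,dx=0$ has a unique root $u=U(p)$. It is smooth and lies in $[\min_ip_i,\max_ip_i]$. The rule*

$$W_i(p)=1/f_N\big(p_i;\,1+\nu U(p),\,1+\nu(1-U(p))\big)$$

*is a positive multiple of $\nabla U$, and so has $\Delta=0$ on every cube.*

The proof is in Appendix A.6. The mode of this normalizer moves with the policy and is itself the objective being maximized. Computing it takes one scalar bisection per step.

**Advantage decomposition.** Xiao et al. also normalize several rewards separately and average the advantages. This is a rule with one block of pass rates per reward. If $j,k$ lie in one block and $i$ in another, then $\Omega_{ijk}=W_i(\partial_jW_k-\partial_kW_j)$. The combined rule therefore has zero curl exactly when the weights of each block form a gradient. Proportionality to a gradient is no longer enough. Decomposed GRPO meets this condition, and so does the rule of Theorem 3 once it is scaled to equal $\nabla U$.

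**Why curl causes hardness.** Near a point where $\Omega\ne0$, suitable pass rates turn (1) into any prescribed gradient field plus a planar rotation. We use the gradient part to hide a long thin tube in the ball. Inside the tube, the transverse forces vanish only along a few strands. We couple the strands to the rotating plane through helices of opposite handedness, so that the rotation drives some strands forward and the others backward. The field can then vanish only at the far end of the tube.

## 4 Related Work

Davis and Recht (2025) identify the objective of advantage rules that treat each question separately. They note that this covers Beta normalizers, but their calculation holds the Beta parameters fixed. Ge et al. (2026) and Heckel et al. (2026) compare the dynamics of such static weights. Sun et al. (2026) define distribution-aware weights as derivatives of a utility of the pass rates. Theorem 1 gives a converse to this design principle: among smooth positive rules, only multiples of such derivatives can be trained efficiently to every accuracy.

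Hiding a fixed point at the end of a tube is an idea of Hirsch, Papadimitriou and Vavasis (1989). Chen and Teng (2007) proved randomized lower bounds for fixed points, and Rubinstein (2016) gave hard instances in the Euclidean norm. These results use unrestricted vector fields. The closest recent results are exponential query bounds for performative stability (Anagnostides et al., 2026) and for min-max optimization (Bernasconi et al., 2026). The first uses an arbitrary $d$-dimensional feedback map, and the second uses two high-dimensional players. Here the non-gradient part is known and two-dimensional, the exponent is determined up to an additive constant, and the result applies to every rule.

We also use several classical ideas. The link between the Frobenius condition and utility functions comes from consumer theory (Samuelson, 1950; Debreu, 1972). Our normal form is a quantitative version of Darboux's theorem. The query count follows the idea of the relational adversary method (Aaronson, 2006). The root in Theorem 3 is a deviation mean in the sense of Daróczy (1972).

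## 5 Conclusion

A normalization rule can be trained efficiently down to an accuracy proportional to its curl, and in the worst case no further. Static rules have zero curl, while Beta normalizers fitted from batch averages do not. Adaptation is still compatible with convergence if the normalizer is fitted so that its weights remain proportional to a gradient.

## Limitations

The lower bounds are worst-case statements about stationarity. They do not contradict the variance calculation or the benchmark results of BNPO, and we report no experiments. The constants depend on $n$, $\mathcal P$ and $\Lambda$ and are not optimized. We do not know whether the factor $\sqrt\Delta$ in the base is optimal. Corollary 2(c) gives no explicit bound on $m$, and we use all $n$ questions in each batch. Theorem 3 uses exact pass rates, and it adapts the mode but not the concentration.

## A Appendix

Unnumbered constants $c,C$ may change from line to line. In A.1–A.3 they depend at most on $(n,\mathcal P,\Lambda)$. Note that regularity gives $\Delta\le C$.

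### A.1 Proof of Theorem 1, Parts 1 and 3

#### 1. An approximate objective

Translate coordinates so that $\mathcal P=I^n$ for an interval $I$. Put $\bar W=W/\sum_iW_i$ and $\bar\omega=\sum_i\bar W_i\,dp_i$, so that $\bar\omega(\mathbf 1)=1$. For $p\in\mathcal P$ and $s\in[0,1]$, define

$$P(s)=sp+b(s)\mathbf 1,\qquad b'(s)=-\langle\bar W(P(s)),p\rangle,\qquad b(1)=0.$$

Since $\bar W$ is a probability vector, $b(s)\in(1-s)[\min_ip_i,\max_ip_i]$. The path therefore stays in $\mathcal P$ and exists down to $s=0$. Set $U(p)=b(0)\in I$. Smooth dependence on parameters gives $\|U\|_{C^2}\le C$.

Let $Z=\partial_sP$. By construction $\bar\omega(Z)=0$ for all $(s,p)$. For a vector $v$, let $N=D_pP(s)v$ and $g(s)=\bar\omega(N)$. Then $g'=d\bar\omega(Z,N)$, and so

$$(\bar\omega\wedge d\bar\omega)(\mathbf 1,Z,N)=g'+d\bar\omega(\mathbf 1,Z)\,g.$$

The left side is at most $C\Delta|v|$ in absolute value. The coefficient of $g$ is bounded and does not depend on $v$. Also $g(0)=\langle\nabla U(p),v\rangle$ and $g(1)=\langle\bar W(p),v\rangle$. Integrating this linear equation gives

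$$|W-\kappa\nabla U|\le C\Delta\quad\text{for a function }\kappa(p)\in[c,C].\tag{5}$$

#### 2. Ascent

Let $\mathcal J=U\circ p$. Its range has length at most 1 and its Hessian is bounded by $C$. Let $e=\Pi(\theta+\eta X)-\theta$, with $\eta\le1$. Two standard properties of projections are

$$\langle X,e\rangle\ge|e|^2/\eta,\qquad|e|\ge\eta\,|\Pi(\theta+X)-\theta|.$$

By (5),

$$\mathcal J(\theta+e)-\mathcal J(\theta)\ge\kappa^{-1}\big(|e|^2/\eta-C\Delta|e|\big)-C|e|^2.$$

If $\theta$ is not $\varepsilon$-stationary, then $|e|>\eta\varepsilon$. If also $\varepsilon\ge2C\Delta$ and $\eta$ is a small enough constant, the right side is at least $|e|^2\ge\eta^2\varepsilon^2$. This can happen on at most $(\eta\varepsilon)^{-2}$ consecutive steps, which proves part 1.

#### 3. Exhaustive search

The map $\theta\mapsto\Pi(\theta+X(\theta))-\theta$ is $C$-Lipschitz and has a zero. A $c\varepsilon$-net of $\mathbb B$ with at most $(C/\varepsilon)^d$ points therefore contains an $\varepsilon$-stationary point. ∎

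### A.2 Proof of Theorem 1, Part 2

All constants in Steps 2–5 and 7 are absolute.

#### 1. A normal form for the rule

We construct a smooth map $\Psi$ from a ball of radius $c$ about $0\in\mathbb R^3$ into $\mathcal P$, with $\|\Psi\|_{C^2}\le C$, such that

$$\Psi^*\omega=\kappa\,\big(dy_3+\Delta(y_1\,dy_2-y_2\,dy_1)\big),\qquad c\le\kappa\le C.\tag{6}$$

The functions $\Omega_{ijk}$ are $C\Delta$-Lipschitz. After relabeling, there is therefore a point $p^*$ at distance at least $c$ from $\partial\mathcal P$ with $|\Omega_{123}(p^*)|\ge\Delta/2$.

For $j=1,2$, the field $Z_j=\partial_j-(W_j/W_3)\partial_3$ lies in the kernel of $\omega$. Define $\Phi(y_1,y_2,y_3)$ by starting at $p^*+y_3e_3$, flowing along $Z_2$ for time $y_2$, and then flowing along $Z_1$ for time $y_1$. Only the first three coordinates move. In these coordinates $\det D\Phi(0)=1$, and $\|\Phi\|_{C^4}\le C$ on a ball of radius $c$.

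The form $\Phi^*\omega$ has no $dy_1$ term. Its $dy_2$ term vanishes when $y_1=0$, and its $dy_3$ coefficient at the origin is $W_3(p^*)$. On a ball of radius $c$ we can thus write

$$\Phi^*\omega=\kappa\,(dy_3+G\,dy_2),\qquad G|_{y_1=0}=0,\qquad c\le\kappa\le C.$$

Pulling back $\omega\wedge d\omega$ gives $\kappa^2\partial_1G=(\Omega_{123}\circ\Phi)\det D\Phi$. Hence $|\partial_1G(0)|\ge c\Delta$. By regularity and integration in $y_1$, we also have $\|G\|_{C^2}\le C\Delta$.

The inverse function theorem now lets us use $G/\Delta$ in place of $y_1$, on a ball of radius $c$ and with $C^2$ bounds $C$. The form becomes $\kappa(dy_3+\Delta y_1\,dy_2)$. Composing with $(y_1,y_2,y_3)\mapsto(2y_1,\,y_2,\,y_3-\Delta y_1y_2)$ gives (6). We shrink the ball so that the image of $\Psi$ stays at distance $c$ from $\partial\mathcal P$.

#### 2. A random path

Let $D=d-5\ge4$, and let $M$ be an integer larger than a suitable absolute constant. Put

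$$T=\Big\lfloor\frac{(M/14)^D}{16M^2}\Big\rfloor,\qquad k=\lceil\log_2M\rceil+2,\qquad K=3k+3.$$

Let $\mathcal N\ni0$ be a maximal 1-separated subset of the ball of radius $M$ in $\mathbb R^D$. Comparing volumes gives $|\mathcal N|\ge M^D$. Set $v_0=0$, and draw $v_1,\dots,v_{T-1}$ uniformly without replacement from $\mathcal N\setminus\{0\}$.

Independently, draw a uniform permutation $\sigma$ of $\{0,\dots,T-1\}$. Call $e=\sigma^{-1}(0)$ the *terminal*. Each $i\ne e$ has an edge $i\to\sigma(i)$ with segment $E_i=[v_i,v_{\sigma(i)}]$. Two edges *conflict* if their segments are at distance less than 1. Call $(v,\sigma)$ *good* if $e\ne0$ and every edge conflicts with fewer than $K$ others. We claim that

$$\Pr(\text{not good})\le1/T+4^{-D}.\tag{7}$$

First, at most $4M^27^D$ points of $\mathcal N$ lie within distance 2 of a given affine 2-plane. Indeed, their projections lie in a disc of radius $M$, so the points are covered by $4M^2$ balls of radius 3. Each such ball contains at most $7^D$ points of $\mathcal N$.

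Now fix $\sigma$ and a segment $E_i$. Suppose $[v,v']$ comes within distance 1 of $E_i$. Then one of $v,v'$ lies within distance 2 of any plane containing $E_i$ and the other endpoint. Given all other points, each endpoint is uniform on at least $M^D/2$ points. So an edge whose endpoints have not yet been revealed conflicts with $E_i$ with conditional probability at most

$$q=16M^2(7/M)^D\le2^{-D}/T.$$

The same bound holds for a loop.

If $E_i$ has at least $K$ conflicts, then at least $3k$ of the conflicting edges avoid the vertices $0$, $i$ and $\sigma(i)$. Among these, some $k$ are pairwise vertex-disjoint. A union bound gives probability at most $T(Tq)^k\le M^D2^{-Dk}\le4^{-D}$. Since $\Pr(e=0)=1/T$, this proves (7).

For a good pair, give each edge a *lane* in $\{1,\dots,M\}$. Choose the lanes uniformly among all assignments in which conflicting edges have different lanes. Such assignments exist because $K<M$.

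#### 3. A smooth tube

Work in $\mathbb R^D\times\mathbb R^2$ with coordinates $(u,\xi,\ell)$. Over each vertex, draw a *base* from $(v_i,-1,0)$ to $(v_i,1,0)$. For an edge $i\to j$ with lane $\ell$, draw

$$(v_i,1,0)\to(v_i,1,\ell)\to(v_i,0,\ell)\to(v_j,0,\ell)\to(v_j,-1,\ell)\to(v_j,-1,0).$$

If $i=j$, the middle three pieces form a single side. The union consists of closed polygons and one arc, which runs from the base of $0$ to the base of $e$.

All sides have length at least 1, and adjacent sides are orthogonal. Nonadjacent sides are at distance at least 1, for the following reasons.

- Sides lying over two distinct vertices are separated in $u$.
- Sides at lane height that belong to different edges have different lanes or nonconflicting segments.
- All remaining pairs are separated in $\xi$ or in $\ell$.

Scale by a large constant $L$, and write $x=L(u,\xi,\ell)$. Round each corner within distance $L/10$, using one fixed smooth convex planar arc of curvature at most $1/10$. Call the resulting oriented curve $\Gamma$, and put $x^*=L(v_e,0,0)$.

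Let $r$ be the distance to $\Gamma$, and let $t$ be the local arclength coordinate of the nearest point. Near any of its points, $\Gamma$ is congruent to part of one fixed planar curve. So on $\{r<2\}$, away from the two tips, $t$ and $r^2$ are smooth, with gradients and Hessians bounded independently of $D$. Moreover $\nabla t\perp\nabla(r^2)$ and $|\nabla t|\ge1/2$. On the base of $0$ we take $t=L\xi$.

Let $\psi(r)=\exp(-r^2/(1-r^2))$ for $|r|<1$, and $\psi=0$ otherwise. We define three smooth functions along $\Gamma$.

- The *source bump* is $\chi(t)=\psi(t/5)$ on the base of $0$, and $\chi=0$ elsewhere. Note that $\chi>4/5$ for $|t|\le2$.
- The *cutoff* $\zeta$ rises monotonically from 0 to 1 on $-2\le t\le-1$ in the base of $0$. It falls from 1 to 0 on $1\le L\xi\le2$ in the base of $e$. It is 0 between these intervals and the tips, and 1 on the rest of $\Gamma$.
- The *phase* $\phi\in\mathbb R/2\pi\mathbb Z$ equals $L\xi$ on the part $|L\xi|\le10$ of each base. Between consecutive such parts it satisfies $1\le\phi'\le2$ and $|\phi''|\le1$, and it depends only on the connecting edge. To match the values modulo $2\pi$, add a suitable multiple of a fixed bump to $\phi'=1$.

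Products containing $\psi(r)\zeta(t)$ or $\psi(r)\chi(t)$ extend smoothly by zero to all $x$.

#### 4. A field that is small only near the terminal

Add a coordinate $z\in\mathbb R$. Fix smooth functions $g_1,g_2,B_+,B_-$ of $z$ with these properties.

- The derivatives $g_1',g_2'$ have compact support and take values in $[0,5]$.
- $g_1=0$ on $(-\infty,2]$, and $g_1'=5$ on $[3,4]$.
- $g_2\ge1$ everywhere, and $g_2'=5$ on $[-1,4]$.
- $B_-$ is positive on $(1,3)$ and zero elsewhere.
- $B_+$ has compact support in $(3,\infty)$, and $B_+^2>\sup g_2\cdot\sup|\chi'|$ on $[4,10]$.

Put $\lambda=B_+^2-B_-^2$ and $H(t,z)=g_1(z)\zeta(t)+g_2(z)\chi(t)\ge0$. For a small constant $c_1>0$, define

$$h=\psi(r)H-\tfrac12z^2-c_1\sqrt{1+|x|^2},$$

$$\gamma=\psi(r)\zeta(t)\big(B_+e^{i\phi}+B_-e^{-i\phi}\big)\in\mathbb C=\mathbb R^2.$$

Since $B_+$ and $B_-$ have disjoint supports,

$$Y:=\nabla h+\gamma_1\nabla\gamma_2-\gamma_2\nabla\gamma_1=\nabla h+\psi^2\zeta^2\lambda\phi'\,\nabla t.$$

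We claim that

$$|Y(x,z)|\ge c\quad\text{whenever }|x-x^*|>3.\tag{8}$$

*The case $z\ge1$.* First set $c_1=0$. The coefficients of $Y$ along the orthogonal directions $\nabla z,\nabla r,\nabla t$ are

$$\psi H_z-z,\qquad\psi'H,\qquad\psi H_t+\psi^2\zeta^2\lambda\phi'.\tag{9}$$

Suppose that the first two vanish. The first gives $\psi>0$ and $H_z>0$. Since $H$ is nonnegative for all $z$, this forces $H>0$. The second then gives $r=0$, and so

$$z=g_1'\zeta+g_2'\chi\le10.\tag{10}$$

We check that the third coefficient is nonzero.

- On the base of $0$ with $t\le-2$, we have $\zeta=\zeta'=0$. By (10), $\chi>0$. The third coefficient is $g_2\chi'>0$.
- On that base with $-2<t<0$, we have $\chi>4/5$, so (10) excludes $z\le4$. Then $\lambda>0$ and $\zeta'\ge0$. The third coefficient is at least $g_2\chi'>0$.
- Everywhere else, $\zeta=1$ and $\chi'\le0$, and the third coefficient is $g_2\chi'+\lambda\phi'$. Equation (10) excludes $z\in[3,4]$. The coefficient is positive for $z\in(4,10]$ and negative for $z\in(1,3)$. At $z=1$, equation (10) gives $\chi=1/5$, so $\chi'<0$ and the coefficient is again negative.

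The expressions (9) are fixed continuous functions of

$$(t,r,z,\phi')\in[-5,5]\times[0,1]\times[1,11]\times[1,2],$$

where $t=5$ represents all the points with $\zeta=1$ and $\chi=0$. By compactness, their joint norm has an absolute positive lower bound. For $z\ge11$, and outside the tube, the first coefficient is at most $-1$. Restoring $c_1$ changes $Y$ by at most $c_1$, so (8) holds once $c_1$ is small enough.

*The case $z\le1$.* Here $g_1=\lambda=0$. The function $\psi(r)\chi(t)$ is nonincreasing along rays from $x=0$. Hence

$$\langle Y_x,x\rangle\le-c_1|x|^2/\sqrt{1+|x|^2},$$

which gives $|Y|\ge c_1/3$ for $|x|\ge1/2$. For $|x|\le1/2$ we have $\psi\chi\ge1/2$. Then $Y_z=g_2'\psi\chi-z\ge1$, both for $|z|\le1$ and for $z\le-1$. This proves (8).

#### 5. Reduction to one planar rotation

Add coordinates $y\in\mathbb R^2$, and let $Jy=(-y_2,y_1)$. Put $R_0=2\sup|\gamma|+1$. Fix a smooth bounded 1-Lipschitz map $\mathrm{sat}:\mathbb R^2\to\mathbb R^2$, with bounded second derivatives, that is the identity on $|y|\le R_0$. Define

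$$f=h-\tfrac12|y|^2-\tfrac12|\gamma|^2+\langle\mathrm{sat}(y),(1-J)\gamma\rangle,\qquad V=\nabla f+(0,0,Jy).$$

For $|y|\le R_0$, differentiation gives

$$V_y=-(1-J)(y-\gamma),\qquad V_{(x,z)}=Y+D\gamma^{\top}(1+J)(y-\gamma).$$

Thus $|y-\gamma|\le|V|$ and $|Y|\le C|V|$ in this region. For $|y|\ge R_0$,

$$\langle V_y,y\rangle\le-|y|^2+\sqrt2\,|\gamma||y|\le-|y|.$$

Also $V_z=-z$ for large $|z|$, and $V_x=-c_1x/\sqrt{1+|x|^2}$ for $|x|\ge3LM$. Together with (8), this yields absolute constants $c_0,C_0>0$ with the following properties.

- **(V1)** $|f(0)|$, $|\nabla f(0)|$ and $\sup\|\nabla^2f\|_{\rm op}$ are at most $C_0$.
- **(V2)** $|V|\ge c_0$ whenever $|x-x^*|>3$.
- **(V3)** $\langle V_x,x\rangle\le-c_0|x|$ if $|x|\ge3LM$. The same inequality holds for the block $z$ if $|z|\ge C_0$, and for the block $y$ if $|y|\ge C_0$.

#### 6. The instance

For a large constant $C_1$, put

$$\delta_1=C_1\varepsilon/\sqrt\Delta,\qquad\delta_2=C_1\varepsilon/\Delta,\qquad M=\lfloor1/(6L\delta_1)\rfloor.$$

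We choose the constant in the hypothesis $\varepsilon\le c\Delta$ after $C_1$. This makes $\delta_1,\delta_2$ as small, and $M$ as large, as we need.

Write $\theta=(\theta_x,\theta_z,\theta_y)=(\delta_1x,\delta_1z,\delta_2y)\in\mathbb R^d$, and let $F(\theta)=\delta_1^2f(x,z,y)$. We have $\delta_1/\delta_2=\sqrt\Delta\le C$. By (V1), the value, gradient and Hessian of $F$ are bounded on $2\mathbb B$, independently of $C_1$. For a small constant $\rho$, the map

$$p(\theta)=\Psi\big(\rho\,\theta_y,\ \rho^2F(\theta)\big)$$

is therefore an instance, and it satisfies the derivative bounds on all of $2\mathbb B$. The update $X$ is the vector field corresponding to the form $p^*\omega$. By (6),

$$X=\kappa\rho^2\big(\nabla F+(0,0,\Delta J\theta_y)\big)=\kappa\rho^2\big(\delta_1V_x,\ \delta_1V_z,\ \Delta\delta_2V_y\big).\tag{11}$$

Each of the three scale factors in (11) is at least $cC_1\varepsilon$.

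Let $\theta$ be $\varepsilon$-stationary, and put $\theta'=\Pi(\theta+X(\theta))$, with coordinates $(x',z',y')$. Since $X$ is $C$-Lipschitz,

$$|X(\theta')-\tau\theta'|\le C\varepsilon$$

for some $\tau\ge0$, where $\tau=0$ unless $|\theta'|=1$. Take $C_1$ large. By (11), each block of $V(x',z',y')$ is then within $c_0/2$ of a nonnegative multiple of the corresponding block of $(x',z',y')$. These multiples are zero if $\tau=0$.

If $|\theta'|=1$, some block of $\theta'$ has norm at least $1/2$, which contradicts (V3). Hence $\tau=0$ and $|V|<c_0$. By (V2), $|x'-x^*|\le3$. Since $|x-x'|\le\varepsilon/\delta_1\le1$ and $L$ is large,

$$\text{every }\varepsilon\text{-stationary point has }|u-v_e|<1/2.\tag{12}$$

#### 7. Counting queries

Fix the algorithm's random seed, and suppose it makes $Q\le(M/14)^{D-3}$ queries. Say that a query *touches* a segment if its $u$-coordinate is at distance less than $1/2$ from that segment. The edges touched by one query conflict pairwise. In a good instance, a query therefore touches at most $K$ edges.

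Choose $j\ne e$ uniformly, and let $\sigma'=\sigma\circ(e\ j)$. The pair $(\sigma,\sigma')$ is exchangeable. The terminal of $\sigma'$ is $j$. Its edges are those of $\sigma$, except that

$$E=[v_j,v_{\sigma(j)}]\quad\text{is replaced by}\quad E'=[v_e,v_{\sigma(j)}].$$

Suppose that both configurations are good. Each valid assignment of lanes to the common edges extends to $E$ in between $M-K$ and $M$ ways, and likewise to $E'$. So both marginal laws on the common edges dominate $1-K/M$ times the uniform law. We couple the two assignments so that they agree on the common edges with probability at least $1-K/M$. When they agree, the two instances coincide near every query that touches neither $E$ nor $E'$. If only one configuration is good, we draw its lanes as in Step 2.

Given the first instance, $j$ is still uniform. The run on that instance therefore touches $E$ with probability at most $QK/(T-1)$. By symmetry, the same bound holds for the event that the run on the second instance touches $E'$.

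Suppose that both configurations are good, the lanes agree, and neither of these events occurs. By induction, the two runs make the same queries and receive the same answers. The first run then never touches $E'$. Since $v_e\in E'$, it fails by (12).

Using (7), the success probability on a random good instance is at most

$$\frac{2QK/(T-1)+K/M+4^{-D}+1/T}{1-4^{-D}-1/T}.$$

Here $QK/(T-1)\le CK/M$, $K=O(\log M)$ and $4^{-D}\le1/256$. The probability is therefore below $1/100$ for large $M$. Averaging over the seed gives a single instance with this bound. Finally, $D-3=d-8$ and $M/14\ge c\sqrt\Delta/\varepsilon$. ∎

### A.3 Proof of Corollary 1

Take the instances $p$ of A.2 for accuracy $2\varepsilon$. The policy emits independent tokens $o_{jl}\in\{\pm1\}$, for $j\le d$ and $l\le N$, with probabilities proportional to $e^{\theta_jo_{jl}}$. It then emits $N$ fair bits. Let $\bar o\in\mathbb R^d$ be the vector of block means and let $\mu=\tanh\theta$, coordinatewise. The score is $N(\bar o-\mu)$.

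Set $P_i(\bar o)=p_i(\operatorname{artanh}\bar o)$ if the argument is defined and lies in $2\mathbb B$, and set $P_i=0$ otherwise. The reward on question $i$ is 1 when the binary fraction encoded by the fair bits is less than $P_i(\bar o)$. One reward call can be answered by at most one query to $p$. Step 7 applies equally to queries in $2\mathbb B$.

For $\theta\in\mathbb B$ and every $\bar o$,

$$|P_i(\bar o)-P_i(\mu)-\langle\nabla P_i(\mu),\bar o-\mu\rangle|\le C|\bar o-\mu|^2.$$

This follows from Taylor's theorem when $|\bar o-\mu|\le c$, and from boundedness otherwise. We also have $N\operatorname{Cov}(\bar o)=D_\theta\mu$ and $\mathbb E|\bar o-\mu|^3\le C(d/N)^{3/2}$. The resulting pass rates $\tilde p$ therefore satisfy

$$|\tilde p_i-p_i|+|\nabla\tilde p_i-\nabla p_i|\le Cd^{3/2}N^{-1/2}+C\,2^{-N}\sqrt{dN}.$$

For $N=\lceil Cd^3/\varepsilon^2\rceil$, the vector $\tilde p$ stays in $\mathcal P$ and the two updates differ by at most $\varepsilon$. An $\varepsilon$-stationary point for $\tilde p$ is then $2\varepsilon$-stationary for $p$. ∎

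### A.4 Proof of Theorem 2

#### 1. An algebraic identity

The determinant of the matrix $[S_l'(p_j)]$, for $l\le k$ and $4\le j\le k+3$, is analytic and not identically zero. So $p\mapsto(p_1,p_2,p_3,s)$ is a submersion on a dense open set. The image of any nonempty open subset of $O$ thus contains a product $O_1\times O_2$ of open balls.

Write $w_l=\partial w/\partial s_l$. For $i\ne j$ we have $\partial_jW_i=\frac1n\sum_lw_l(p_i;s)S_l'(p_j)$. Hence

$$n\,\Omega_{123}=\sum_l\det\big[\,w(p_i;s),\ S_l'(p_i),\ w_l(p_i;s)\,\big]_{i=1,2,3}.$$

For fixed $s\in O_2$ this vanishes on $O_1$, and by analyticity on all of $(0,1)^3$. Point evaluations span the dual of any finite-dimensional space of functions. Therefore, in the exterior algebra of functions on $(0,1)$,

$$w\wedge\sum_lS_l'\wedge w_l=0.\tag{13}$$

#### 2. The dimension bound

Let $\mathcal S=\operatorname{span}(S_1',\dots,S_k')$. If $w(\cdot\,;s)\in\mathcal S$ for all $s\in O_2$, we are done. Otherwise, after shrinking $O_2$, there is a finite combination $\mathcal L$ of point evaluations that annihilates $\mathcal S$ and has $\mathcal Lw\ne0$ throughout $O_2$.

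Wedging (13) with all $S_{l'}'$, $l'\ne l$, shows that $w_l\in\mathbb Rw+\mathcal S$. The derivative of $w/\mathcal Lw$ in $s_l$ lies in this space and is annihilated by $\mathcal L$, so it lies in $\mathcal S$. Thus $w/\mathcal Lw$ stays in a single translate of $\mathcal S$, and the span has dimension at most $k+1$.

#### 3. Beta weights

Shrink $O_2$ so that $\alpha$ varies by less than 1. We claim that the functions $x^{1-\alpha}(1-x)^{1-\beta}$ with distinct parameters are then linearly independent.

Group a vanishing linear combination as $\sum_jx^{1-\alpha_j}A_j(x)$, with the $\alpha_j$ distinct and each $A_j$ analytic at 0. The nonzero terms have different leading exponents at 0, so every $A_j$ vanishes. Distinct powers of $1-x$ are linearly independent, which proves the claim.

So $(\alpha,\beta)$ takes at most $k+1$ values on the ball $O_2$, and by continuity it is constant there. Its derivative with respect to $p$ therefore vanishes on a dense subset of $O$, and hence on all of $O$. ∎

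### A.5 Proof of Corollary 2

#### 1. Exact pass rates

Take $S(x)=(x,x^2)$. Off the diagonal, $p\mapsto s$ is a submersion, and (2) is a local diffeomorphism from $s$ to $(\alpha,\beta)$. So $(\alpha,\beta)$ is not constant on the interior of $\mathcal P$. Theorem 2 gives (a).

#### 2. Expected moments

The expected moments are $s_1$ and $s_2+(s_1-s_2)/m$, an invertible linear function of $s$. So the values of $(\alpha,\beta)$ on any nonempty open set of pass rates still cover an open set.

By (3), the rule has the form (4), and $w(\cdot\,;s)$ is a Bernstein polynomial of degree $m-2$. Its coefficients are proportional to $x^{1-\alpha}(1-x)^{1-\beta}$ at $x=1/m,\dots,(m-1)/m$. These coefficient vectors span $\mathbb R^{m-1}$, because distinct exponentials in $\alpha$ are linearly independent. Since $m-1>3$, Theorem 2 gives (b).

#### 3. Full sampling

We first bound the weights that occur in (3). Let $x=k_i/m\in[1/m,1-1/m]$, and let $\mu$ and $v>0$ be the mean and variance of $\mathbf k/m$. The mode of $f_N$ is $\mu$, so $f_N(\mu)\ge1$ and

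$$\log\frac1{f_N(x)}\le\frac{a+b}3\,\mathrm{KL}(\mu\|x).$$

Suppose $x\ne\mu$, and put $\ell=|\operatorname{logit}x-\operatorname{logit}\mu|\le2\log(mn)$. Then

$$a+b\le\frac{n\mu(1-\mu)}{(x-\mu)^2},\qquad\mathrm{KL}(\mu\|x)\le|x-\mu|\,\ell,\qquad|x-\mu|\ge\mu(1-\mu)\frac{\ell}{1+\ell}.$$

The first inequality uses $v\ge(x-\mu)^2/n$. In the second, the right side is the symmetrized relative entropy. For the third, the logarithm of the derivative of the logistic function is 1-Lipschitz, which gives $|x-\mu|\ge\mu(1-\mu)(1-e^{-\ell})$.

Together they give $1/f_N(x)\le e^{n(1+\ell)/3}$, which is polynomial in $m$. If $v=0$, the weight is 1.

Each derivative of (3) is the expectation of a scaled finite difference of $W_i$ at a binomial point. By Hoeffding's inequality, this point lies in any fixed small neighborhood of $p$, except with probability $Ce^{-cm}$. On such a neighborhood $W$ is smooth, and the scaled differences converge uniformly to the corresponding derivative. The exceptional event contributes at most $\mathrm{poly}(m)e^{-cm}$.

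Hence $W^{(m)}\to W$ in $C^4(\mathcal P)$. The curls converge to the positive curl of case (a), and the regularity constants stay bounded. This gives (c). ∎

### A.6 Proof of Theorem 3

Let $G(p,u)=\sum_i\int_u^{p_i}w(x;u)\,dx$. Since $w(u;u)=1$,

$$\partial_uG=-n+\nu\sum_i\int_u^{p_i}(\operatorname{logit}u-\operatorname{logit}x)\,w(x;u)\,dx\le-n.$$

The inequality holds because each oriented integral is nonpositive, whether $p_i$ lies above or below $u$.

We have $G\ge0$ at $u=\min_ip_i$ and $G\le0$ at $u=\max_ip_i$. So there is a unique root $U(p)$, and it lies between these values. By the implicit function theorem it is smooth, and

$$\partial_iU=\frac{w(p_i;U)}{-\partial_uG(p,U)}.$$

Thus $W=\kappa\nabla U$ for a positive function $\kappa$. Then $\omega=\kappa\,dU$, and $\omega\wedge d\omega=0$. ∎
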